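\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathbb V}
\newcommand{\Ht}{\widetilde H^{1/2}(\Gamma)}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Wavenumber-robust additive Schwarz preconditioning for the $hp$-BEM:
the hypersingular operator on plane screens under a resolution condition}
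\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an additive Schwarz preconditioner for $hp$ boundary element discretizations of the Helmholtz hypersingular operator in 3D, on triangular meshes refined by newest vertex bisection. It extends a theorem of F\"uhrer, Melenk, Praetorius, and Rieder, which concerns the wavenumber $k=0$. For plane polygonal screens and all $k\ge0$, the condition number and the number of GMRES iterations are bounded independently of $k$, $h$, and $p$, provided that $(1+k)h/p$ is sufficiently small and $p\ge\frac14\log_2(1+k)$. Neither absorption nor a coarse solve is needed. One application costs $\mathcal O(N(p^2+\log^2N))$ operations, where $N$ is $p^2$ times the number of elements. On general polyhedral surfaces, we obtain uniform bounds for all $h$ and $p$ if $0\le\re k\le M\im k$ with a fixed $M$.
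\end{abstract}

\section{Introduction}

Time-harmonic scattering by a thin sound-hard obstacle is a natural task for the boundary element method (BEM). The jump of the field across the obstacle solves an equation of the first kind for the hypersingular operator. The solution oscillates and has edge singularities, so that one would like to combine high polynomial degrees with locally refined meshes. The conditioning of the linear system then depends on three parameters: the mesh size $h$, the degree $p$, and the wavenumber $k$.

For $k=0$, F\"uhrer, Melenk, Praetorius, and Rieder \cite[Theorems~5.3, 5.6, 5.10]{FMPR} removed the dependence on the first two. They combine high order problems on vertex patches with a local multilevel diagonal scaling and obtain a condition number that depends only on the surface and the initial mesh. Here we include the third parameter. Let $\re k\ge0$ and $\im k\ge0$. For plane polygonal screens, we construct a preconditioner with condition number at most $C(1+\rho)$, where
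\[
\rho=\Bigl(\frac{1+|k|}{1+\im k}\Bigr)^{1/2}\min\Bigl\{1,\frac{C_*(1+|k|)h}{p}\Bigr\}^{2p+1}
\]
and $C$, $C_*$ depend only on the screen and the initial mesh. The bound is therefore uniform if $(1+|k|)h/p$ is small and $p\ge\frac14\log_2(1+|k|)$. This is a condition of the type introduced in \cite{MS}, and it permits a fixed number of unknowns per wavelength. In the same regime, the preconditioners of \cite{FMPR} lead to condition numbers of order at least $k^{1/4}$ for large real $k$. On general polyhedral surfaces we prove a uniform bound, without a resolution condition, for $\re k\le M\im k$. This contains the case $k=0$. Real $k>0$ on non-planar surfaces is not covered.

The $p$-robust localization behind \cite{FMPR} is proved in \cite{KMR}, and the multilevel part is analyzed in \cite{FFPS}. We use both results. Later work on positive definite problems includes operator preconditioning without a mesh hierarchy \cite{SvV} and multigrid for the fractional Laplacian \cite{FHMP}. For the Helmholtz hypersingular equation, a $p$-robust overlapping method on quadrilaterals was given in \cite{Heuer} for fixed $k$. On plane screens, the operator is coercive for every $k$, \cite{HaDuong,CWH}, but in the $k$-weighted Sobolev norm the coercivity constant tends to zero as $k\to\infty$. The square root preconditioners of \cite{AA1,AA2} for open curves and the disk show a very mild dependence on $k$ in computations. For finite elements, two-level methods with $k$-independent convergence are available, \cite{GS,GST}; they solve a global coarse problem that resolves the waves. We are not aware of a published preconditioner for polygonal screens that has nearly linear cost and a proven $k$-uniform condition number.

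Our preconditioner is based on the following observation. On a plane screen, the energy of a function differs from its weighted Sobolev norm only through Fourier components near the circle $|\xi|=|k|$, that is, through waves that travel along the screen. We add such waves to the space decomposition, cut off to the elements and edge patches of the \emph{initial} mesh. A cut-off is stable in the energy norm if the wave crosses the cutting line at a positive angle, or if the wave is odd with respect to that line. These two kinds of cuts suffice for every polygon, convex or not. Each wave is treated by diagonal scaling, so that the FFT applies. The use of plane waves in multilevel methods goes back to wave-ray multigrid \cite{BL}, and the form of our argument is that of the auxiliary space method \cite{Xu}.

Section~\ref{sec:model} describes the equation and its discretization. Section~\ref{sec:energy} identifies the energy norm and contains the estimates for cut-offs. In Section~\ref{sec:waves} we transfer plane waves to the boundary element space. Section~\ref{sec:prec} presents two preconditioners. The first (Theorem~\ref{thm:plus}) is a variant of that in \cite{FMPR} for the weighted Sobolev norm. The second (Theorem~\ref{thm:main}) includes the waves and is our main result. We then show that the waves cannot be omitted and determine the cost. The paper contains no numerical experiments, and the constants have not been optimized.

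Throughout, $a\lesssim b$ means $a\le Cb$ with a constant that depends only on the geometry, the initial mesh and, in case (A) below, the number $M$. In particular, $C$ is independent of $k$, $h$, $p$, and the number of levels. Two-sided bounds are written $a\sim b$. A norm without subscript is the $L^2$-norm.

\section{The Helmholtz hypersingular equation and its $hp$-discretization}
\label{sec:model}

\subsection{The integral equation}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron whose boundary is connected. The surface $\Gamma$ is either $\partial\Omega$ or a connected, relatively open part of $\partial\Omega$ with polygonal Lipschitz boundary. We call $\Gamma$ a \emph{plane screen} if it lies in a plane, which we then identify with $\R^2$. Functions are complex valued and are extended by zero outside $\Gamma$. The space $\Ht$ consists of the functions in $H^{1/2}(\partial\Omega)$ supported by $\overline\Gamma$, with the Sobolev--Slobodeckij norm $\|\cdot\|_{1/2}$. We refer to \cite{McLean} for these spaces and for layer potentials.

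For $k\in\mathbb C$ with $\re k\ge0$ and $\im k\ge0$, let
\[
(D_ku)(x):=-\partial_{n_x}\int_\Gamma\partial_{n_y}\frac{e^{ik|x-y|}}{4\pi|x-y|}\,u(y)\,ds_y,
\qquad
a_k(u,v):=\langle D_ku,v\rangle+\alpha\langle u,1\rangle\overline{\langle v,1\rangle}.
\]
Here $\alpha=1$ if $\Gamma=\partial\Omega$ and $|k|<1$, and $\alpha=0$ otherwise. This is the usual rank-one stabilization, and it gives $a_0(u,u)\sim\|u\|_{1/2}^2$. Given $f\in H^{-1/2}(\Gamma)$, we seek $u\in\Ht$ with $a_k(u,v)=\langle f,v\rangle$ for all $v\in\Ht$. We consider two cases:
\begin{enumerate}[(A)]
\item $\Gamma$ is arbitrary, and $\re k\le M\im k$ for a fixed $M\ge0$;
\item $\Gamma$ is a plane screen, and $k$ is arbitrary.
\end{enumerate}
If both apply, either may be used. We abbreviate
\[
\kappa:=1+|k|,\qquad \eta:=1+\im k,\qquad\text{so that}\quad 1\le\eta\le\kappa .
\]

\subsection{Discretization}

Let $\T_0$ be a fixed regular triangulation of $\Gamma$ into flat triangles. The regular meshes $\T_1,\dots,\T_L=:\T$ arise by successive steps of newest vertex bisection (NVB) with arbitrary marked elements, as in \cite[Section~5.3]{FMPR}. They are uniformly shape regular. Let $h$ be the \emph{largest} element diameter of $\T$. For $p\ge1$, let $\widetilde S^p(\T)$ be the space of continuous piecewise polynomials of degree $p$ that vanish on $\partial\Gamma$. We set $\V:=\widetilde S^p(\T)$ and $N:=p^2\,\#\T$, so that $\dim\V\lesssim N$.

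We write $I$ for Lagrange interpolation of degree $p$ in the equispaced nodes of the elements. Its Lebesgue constant is at most $\binom{2p-1}{p}\le4^p$, \cite{Bos}. Any other conforming family of nodes with Lebesgue constant at most $4^p$ may be used instead. We identify functions in $\V$ with their vectors of nodal values and denote the Galerkin matrix of $a_k$ by $\bD$.

\section{Properties of the energy norm}
\label{sec:energy}

\subsection{Continuity and ellipticity}

The weighted Sobolev norm is $\|u\|_+^2:=\|u\|_{1/2}^2+\kappa\|u\|^2$. For a plane screen we use its equivalent Fourier version, which is defined for functions on $\R^2$, together with a weaker norm:
\[
\|g\|_+^2:=\int_{\R^2}(|\xi|+\kappa)|\widehat g|^2\,d\xi,\qquad
\|g\|_w^2:=\int_{\R^2}w\,|\widehat g|^2\,d\xi,\qquad
w(\xi):=\bigl(\bigl||\xi|^2-\kappa^2\bigr|+\kappa\eta\bigr)^{1/2}.
\]
The Fourier transform is unitary. Comparison of the weights gives
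\begin{gather}
(\kappa\eta)^{1/2}\|g\|^2\le\|g\|_w^2\lesssim\|g\|_+^2\lesssim\|g\|_w^2+\kappa\|g\|^2,\label{eq:compare}\\
\|g\|_+\lesssim\|g\|_w\quad\text{if $\widehat g=0$ on $\{\,||\xi|-\kappa|<c\kappa\,\}$, with a fixed $c>0$}.\label{eq:off}
\end{gather}
Since $1+|\xi'|\lesssim w(\xi')^2$, we have
\begin{equation}\label{eq:moderate}
w(\xi)\lesssim(1+|\xi-\xi'|)\,w(\xi'),\qquad\text{and hence}\qquad\|\chi g\|_w\lesssim\|g\|_w
\end{equation}
for every fixed $\chi\in C_0^\infty(\R^2)$, by Young's inequality. The Cauchy--Schwarz inequality and interpolation between $L^2$ and $H^1$, respectively, yield
\begin{equation}\label{eq:plus}
\|g\|_+^2\le\|g\|\bigl(\kappa\|g\|+\|\nabla g\|\bigr),\qquad
\|mg\|_+\lesssim\|g\|_+\quad\text{if }|m|+\kappa^{-1}|\nabla m|\lesssim1 .
\end{equation}

The \emph{energy norm} is $\en{u}:=\|u\|_+$ in case (A) and $\en{u}:=\|u\|_w$ in case (B). The next lemma justifies this name. Case (A) is a standard energy argument. In case (B) we combine the Fourier approach of \cite{HaDuong,CWH} with an elementary version of the trace estimate of \cite{AH}.

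\begin{lemma}\label{lem:sector}
In both cases there is $\tau\in\R$, depending on $k$, such that
\[
\re\bigl(e^{i\tau}a_k(u,u)\bigr)\gtrsim\en{u}^2,\qquad|a_k(u,v)|\lesssim\en{u}\,\en{v}\qquad\forall u,v\in\Ht .
\]
\end{lemma}

\begin{proof}
\emph{Case (A).} Let $U$ be the double layer potential of $u$. For every $V\in H^1(\R^3\setminus\partial\Omega)$ with jump $v$, Green's formula gives
\[
\langle D_ku,v\rangle=\int_{\R^3\setminus\partial\Omega}\nabla U\cdot\nabla\overline V-k^2U\overline V .
\]
Write $-k^2=|k|^2e^{-2i\tau}$ with $0\le\tau\le\arctan M$. Then
\[
\re\bigl(e^{i\tau}a_k(u,u)\bigr)=X^2\cos\tau,\qquad X^2:=\|\nabla U\|^2+|k|^2\|U\|^2+\alpha|\langle u,1\rangle|^2 .
\]
If $|k|\ge1$, the trace theorem and the multiplicative trace inequality on both sides of $\partial\Omega$ give $X\gtrsim\|u\|_+$. If $|k|<1$, then $X^2\ge a_0(u,u)\gtrsim\|u\|_+^2$, because the harmonic double layer potential minimizes the Dirichlet integral for a given jump.

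Next, let $V_0\in H^1(\Omega)$ have trace $-v$ and $\|V_0\|_{H^1(\Omega)}\lesssim\|v\|_{1/2}$. On the boundary strip $S\subset\Omega$ of width $1/\kappa$, integration in Lipschitz charts gives $\kappa^2\|V_0\|_{L^2(S)}^2\lesssim\kappa\|v\|^2+\|V_0\|_{H^1(\Omega)}^2$. Set $V:=V_0\max\{0,1-\kappa\dist(\cdot,\partial\Omega)\}$ in $\Omega$ and $V:=0$ outside. Then $\|\nabla V\|+|k|\,\|V\|\lesssim\|v\|_+$, so that $|a_k(u,v)|\lesssim X\|v\|_+$. The choice $v=u$ shows $X\lesssim\|u\|_+$.

\emph{Case (B).} Let $\lambda(\xi):=(|\xi|^2-k^2)^{1/2}$, with argument in $[-\pi/2,0]$. The partial Fourier transform of $U$ is $\frac12\operatorname{sign}(x_3)e^{-\lambda|x_3|}\widehat u$. Consequently (see \cite[Theorem~3.1]{CWH} for real $k$),
\[
a_k(u,v)=\frac12\int_{\R^2}\lambda\,\widehat u\,\overline{\widehat v}\,d\xi .
\]
With $\tau=\pi/4$, it suffices to prove $\int|\lambda||\widehat u|^2\sim\|u\|_w^2$. From $||k|-k|\le\sqrt2\im k$ we get $|\kappa^2-k^2|\lesssim\kappa\eta$. Moreover, $|\lambda|^2=||\xi|-k|\,||\xi|+k|\ge|k|\im k\ge\kappa\eta-2\kappa$. Together, these bounds give $w\sim|\lambda|+\kappa^{1/2}$. It remains to show
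\begin{equation}\label{eq:unc}
\kappa^{1/2}\|u\|^2\lesssim\int|\lambda||\widehat u|^2 .
\end{equation}
For $0<\varepsilon\le1$, let $Z:=\{|\xi|\le\varepsilon\}\cup\{||\xi|-\re k|\le\varepsilon\}$. For fixed $\xi_1$, the section of $Z\cap\{|\xi_2|\ge|\xi_1|\}$ has length $\lesssim\varepsilon$. Since $u$ is supported by the bounded set $\overline\Gamma$, we have $\sup_{\xi_2}|\widehat u(\xi)|^2\lesssim\int|\widehat u(\xi)|^2d\xi_2$. The same holds with the variables exchanged. Hence $\int_Z|\widehat u|^2\lesssim\varepsilon\|u\|^2$, and we fix $\varepsilon$ such that this integral is at most $\frac12\|u\|^2$. Outside $Z$ we have $|\lambda|^2\ge\varepsilon\max\{\varepsilon,|k|\}\ge\varepsilon^2\kappa/2$. This proves \eqref{eq:unc}.
\end{proof}

\subsection{Cutting off waves}

Until the end of Section~\ref{sec:waves}, $\Gamma$ is a plane screen. For each edge $E\subset\partial\Gamma$ of $\T_0$ we fix a triangle $K_E'\subset\R^2\setminus\Gamma$ with edge $E$. Let $\theta$ be the smallest angle of these triangles and of those in $\T_0$, and put
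\[
\delta:=\tfrac1{24}\bigl(1-\cos(\theta/4)\bigr).
\]
The angle between a direction and a line is taken in $[0,\pi/2]$. A closed set $A$ of unit vectors is \emph{transversal} to a line if all its elements make an angle of at least $\theta/4$ with it. We write
\[
A(j):=\{\xi\in\R^2:\dist(\xi/\kappa,A)\le j\delta\},\qquad j=1,\dots,12 .
\]
Note that $|\xi|\le2\kappa$ on these sets.

We recall the theorem of \cite{HMW}: the Hilbert transform $\mathcal H$ is bounded on $L^2(\R;v)$, with a bound that depends only on the supremum over all intervals of the product of the means of $v$ and $1/v$. On any interval, the mean of a function
\begin{equation}\label{eq:A1}
s\mapsto(|s-s_0|+c)^{-1/2},\qquad s_0\in\R,\ c\ge0,
\end{equation}
is bounded by an absolute constant times its infimum. This property is shared by constants and is preserved under sums. Therefore $\mathcal H$ is uniformly bounded on $L^2(\R;v_1/v_2)$ if each of $v_1$, $v_2$ is a positive constant or a sum of functions \eqref{eq:A1}.

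Our cut-off functions are built from
\[
\beta(s):=1-\Bigl(\frac{\sin s}{s}\Bigr)^2 .
\]
This function is even and entire, takes values in $[0,1]$ on $\R$, and vanishes at $0$.

\begin{lemma}[transversal cuts]\label{lem:cut}
Let $\omega$ be, up to a null set, a union of some of the cells into which the lines $\Lambda_1,\dots,\Lambda_n$, $n\le4$, divide the plane. Set
\begin{equation}\label{eq:b}
b:=1_\omega\prod_{i=1}^n\beta\bigl(\kappa\dist(\cdot,\Lambda_i)\bigr).
\end{equation}
Let $A$ be transversal to all $\Lambda_i$, and let $g\in L^2(\R^2)$ satisfy $\supp\widehat g\subset A(j)$ with $j\le8$. Then $bg=g'+r$ with $\supp\widehat{g'}\subset A(j+4)$ and
\[
\|g'\|_w+\|r\|_++\kappa^{1/2}\|(1_\omega-b)g\|\lesssim\|g\|_w .
\]
In particular, $\|bg\|_w\lesssim\|g\|_w$.
\end{lemma}

\begin{proof}
In the first two steps we consider a single line, say $\{x_2=0\}$, and admit $j\le11$.

\emph{1.~step (traces).} On $A(12)$ we have $|\xi_1|\le(1-12\delta)\kappa$, so that $a:=(\kappa^2-\xi_1^2)^{1/2}\sim\kappa$. For such $\xi_1$ and $|\xi_2|\le2\kappa$,
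\begin{equation}\label{eq:wt}
w(\xi)\sim\widetilde w(\xi):=\frac{\kappa^{1/2}}{(|\xi_2-a|+\eta)^{-1/2}+(|\xi_2+a|+\eta)^{-1/2}} .
\end{equation}
Thus $\int_{|\xi_2|\le2\kappa}w^{-1}d\xi_2\lesssim1$. Plancherel's theorem in $x_1$ and the Cauchy--Schwarz inequality in $\xi_2$ give $\int|g(x_1,x_2)|^2dx_1\lesssim\|g\|_w^2$ for every $x_2$. The same argument applies to $\kappa^{-1}\nabla g$. Hence
\begin{equation}\label{eq:strip}
\kappa\int_{\R^2}(1+\kappa|x_2|)^{-4}\bigl(|g|^2+\kappa^{-2}|\nabla g|^2\bigr)\,dx\lesssim\|g\|_w^2 .
\end{equation}

\emph{2.~step (one cut).} Let $\psi(s):=1_{\{s>0\}}\beta(s)$. Fix a Schwartz function $m$ on $\R$ with $\int m=1$ and $\supp\widehat m\subset[-\delta,\delta]$, and let $\psi_0(s):=\int_{-\infty}^sm$. We split
\[
\psi(\kappa x_2)g=g'+r,\qquad g':=\psi_0(\kappa x_2)g=\int_\R m(s)\,1_{\{\kappa x_2>s\}}\,g\,ds .
\]
Then $\supp\widehat{g'}\subset A(j+1)$. Both $\psi-\psi_0$ and its derivative are $\mathcal O((1+|s|)^{-2})$, so that \eqref{eq:plus} and \eqref{eq:strip} give $\|r\|_+\lesssim\|g\|_w$. On the Fourier side, multiplication by $1_{\{\kappa x_2>s\}}$ is, up to unimodular factors, a linear combination of the identity and $\mathcal H$ in the variable $\xi_2$. It is therefore bounded on $L^2(\R;\widetilde w(\xi_1,\cdot))$, uniformly in $s$ and $\xi_1$. Minkowski's inequality yields $\int\widetilde w|\widehat{g'}|^2\lesssim\int\widetilde w|\widehat g|^2$. Since \eqref{eq:wt} holds on both supports, $\|g'\|_w\lesssim\|g\|_w$.

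\emph{3.~step (several cuts).} The function $b$ is a sum of at most $16$ products $\prod_i\psi(\kappa s_i)$, where $s_i$ is a signed distance to $\Lambda_i$. We multiply by one factor at a time. The second step applies to the band-limited part, and \eqref{eq:plus} applies to the remainders produced earlier. This gives the splitting of $bg$. Finally, $|1_\omega-b|\lesssim\sum_i(1+\kappa|s_i|)^{-2}$, so that \eqref{eq:strip} bounds $(1_\omega-b)g$.
\end{proof}

For odd functions, no transversality is needed. The substitution in the following proof is classical; compare \cite{Andersen}.

\begin{lemma}[odd cuts]\label{lem:odd}
If $g\in H^{1/2}(\R^2)$ is odd in $x_2$, then $\|1_{\{x_2>0\}}g\|_w\lesssim\|g\|_w$.
\end{lemma}

\begin{proof}
Fix $\xi_1$ and let $F:=\widehat g(\xi_1,\cdot)$, which is odd. We have to bound $\mathcal HF$ by $F$ in $L^2(\R;w(\xi_1,\cdot))$. Put $F_0(s):=F(\sqrt s)$ for $s>0$ and $F_0(s):=0$ otherwise. Then
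\[
\mathcal HF(\xi_2)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{2yF(y)}{\xi_2^2-y^2}\,dy=\mathcal HF_0(\xi_2^2).
\]
The substitution $s=\xi_2^2$ turns the weight into $|s|^{-1/2}(|s-(\kappa^2-\xi_1^2)|+\kappa\eta)^{1/2}$. This is a quotient of two functions \eqref{eq:A1}, and the claim follows.
\end{proof}

\subsection{Functions supported by the screen}

A Fourier multiplier does not preserve the support of a function. The next lemma shows that the part which leaks out of $\Gamma$ is small.

\begin{lemma}\label{lem:leak}
Let $\Phi$ be a fixed Schwartz function and $\Phi_\kappa:=\kappa^2\Phi(\kappa\,\cdot)$. Then
\[
\kappa\,\|\Phi_\kappa*u\|_{L^2(\R^2\setminus\Gamma)}^2\lesssim\|u\|_w^2\qquad\forall u\in\Ht .
\]
\end{lemma}

\begin{proof}
Assume $\|u\|_w=1$. For $x\notin\Gamma$ and $y\in\Gamma$ we have
\[
|\Phi_\kappa(x-y)|\lesssim\kappa^2(1+\kappa|x-y|)^{-3}\bigl(1+\kappa\dist(y,\partial\Gamma)\bigr)^{-2}.
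\]
By Young's inequality, it suffices to prove for each boundary edge $E$ of $\T_0$ that
\begin{equation}\label{eq:hardy}
\kappa\int_{\R^2}\bigl(1+\kappa\dist(x,E)\bigr)^{-4}|u|^2\,dx\lesssim1 .
\end{equation}
Choose coordinates with $E=[0,l]\times\{0\}$ and $K_E'\subset\{x_2\le0\}$. Write $u=v+r$, where $\widehat v$ is the restriction of $\widehat u$ to $\{|\xi|\le2\kappa\}$. By \eqref{eq:off}, $\kappa\|r\|^2\lesssim1$. We may thus replace $u$ by $v$ in \eqref{eq:hardy}.

The Cauchy--Schwarz inequality provides two estimates. First,
\begin{equation}\label{eq:sup}
\|v\|_{L^\infty}^2\lesssim\int_{|\xi|\le2\kappa}\bigl||\xi|^2-\kappa^2\bigr|^{-1/2}d\xi\lesssim\kappa .
\end{equation}
Second, since $|e^{is}-1|^2\le2|s|$,
\begin{equation}\label{eq:diff}
\int_\R|v(x_1,y)-v(x_1,y')|^2dx_1\lesssim|y-y'|\sup_{c\in\R}\int_{|\xi_2|\le2\kappa}\frac{|\xi_2|\,d\xi_2}{|\xi_2^2-c|^{1/2}}\lesssim\kappa|y-y'| .
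\end{equation}
Let $S:=(0,l)\times(-1/\kappa,0)$. On $S\cap K_E'$ we have $v=-r$. The set $S\setminus K_E'$ has area at most $2\kappa^{-2}\cot\theta$. With \eqref{eq:sup} we obtain $\int_S|v|^2\lesssim1/\kappa$. Hence $\int_0^l|v(x_1,y')|^2dx_1\lesssim1$ for some $y'\in(-1/\kappa,0)$, and \eqref{eq:diff} gives
\[
\int_0^l|v(x_1,y)|^2dx_1\lesssim1+\kappa|y|\qquad\forall y\in\R .
\]
This bounds the contribution of $\{0<x_1<l\}$ to \eqref{eq:hardy}. Outside this slab, $\dist(x,E)$ is the distance to an endpoint of $E$. There, the weight in \eqref{eq:hardy} has integral $\lesssim\kappa^{-2}$, and \eqref{eq:sup} completes the proof.
\end{proof}

\section{Plane waves in the boundary element space}
\label{sec:waves}

\subsection{Definition and interpolation}

The index $\nu$ runs through all elements and edges of $\T_0$. Its range is thus fixed and finite.

\begin{definition}[patches and directions]\label{def:patch}
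To each $\nu$ we assign a patch $\omega_\nu$, at most four lines, and a set $A_\nu$ of unit vectors.
\begin{enumerate}[(a)]
\item For an element $K$, let $\omega_K:=K$. The lines are those through the edges of $K$. The set $A_K$ consists of the directions that make an angle of at least $\theta/4$ with all three.
\item For an edge $E$, let $\omega_E$ be the union of the one or two elements of $\T_0$ that contain $E$. The lines are those through the other edges of these elements. The set $A_E$ consists of the directions that make an angle of at most $\theta/3$ with $E$.
\end{enumerate}
We denote by $b_\nu$ the function \eqref{eq:b} for this patch and these lines.
\end{definition}

The lines through two edges of one triangle meet at an angle of at least $\theta$. Hence $A_\nu$ is always transversal to the lines of $\nu$.

For each $\nu$ we use Cartesian coordinates with origin in $\overline{\omega_\nu}$. For a boundary edge $E$, we require $E\subset\{x_2=0\}$ and $\omega_E\subset\{x_2\ge0\}$, and we write $g^*(x_1,x_2):=g(x_1,-x_2)$. Let $R:=2\diam\Gamma$ and $Q:=(-R,R)^2$. We fix $\chi\in C_0^\infty(Q)$ with $\chi=1$ on the disk $\{|x|\le\diam\Gamma\}$, which contains $\Gamma$ and its mirror image.

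\begin{definition}[plane waves]\label{def:waves}
Let $\Xi_\nu:=A_\nu(6)\cap(\pi/R)\mathbb Z^2$. For $c\in\mathbb C^{\Xi_\nu}$, put $t:=\sum_{\xi\in\Xi_\nu}c_\xi e^{i\xi\cdot x}$ and
\[
T_\nu c:=\begin{cases}t-t^*&\text{if $\nu$ is a boundary edge},\\ t&\text{otherwise},\end{cases}
\qquad P_\nu c:=I(b_\nu T_\nu c),\qquad |c|_w^2:=\sum_{\xi\in\Xi_\nu}w(\xi)|c_\xi|^2 .
\]
\end{definition}

The function $b_\nu T_\nu c$ is continuous on $\R^2$ and vanishes outside $\omega_\nu$. Therefore $P_\nu c\in\V$. Moreover, since $\T$ refines $\T_0$, it is analytic on each element of $\T$. This gives the following error bound.

\begin{lemma}\label{lem:interp}
There is $C_*\ge1$, depending only on $\Gamma$ and $\T_0$, with the following property. Let $C_*\kappa h/p\le1$. Let $t$ be a trigonometric polynomial with frequencies $\xi\in(\pi/R)\mathbb Z^2$, $|\xi|\le2\kappa$, which is odd in $x_2$ if $\nu$ is a boundary edge. Then
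\[
\|b_\nu t-I(b_\nu t)\|_+^2\le\kappa\,(C_*\kappa h/p)^{2p+1}\|t\|_{L^2(Q)}^2 .
\]
\end{lemma}

\begin{proof}
Let $\|t\|_{L^2(Q)}=1$. We only use $\kappa h\le p$, so that the generic constant $C$ below does not depend on $C_*$. On each $K\in\T$, the function $b_\nu t$ equals either $0$ or $F:=t\prod_i\beta(\kappa\dist(\cdot,\Lambda_i))$. The function $\beta$ is the Fourier integral of a measure on $[-2,2]$ with total variation $2$. Leibniz' rule thus gives $\|\partial^\gamma F\|_{L^2(Q)}\le16\,(10\kappa)^{|\gamma|}$ for all multi-indices $\gamma$.

Let $h_K:=\diam K$ and $m_K:=\max_{|\gamma|=p+1}\|\partial^\gamma F\|_{L^\infty(K)}$. The scaled embedding $H^2(K)\subset L^\infty(K)$ implies
\[
\sum_{K\in\T}|K|\,m_K^2\lesssim(p+2)(1+\kappa h)^4(10\kappa)^{2p+2}\le C^p\kappa^{2p+2}.
\]
Let $q$ be the Taylor polynomial of $F$ of degree $p$ at a point of $K$. Then $F-IF=(F-q)-I(F-q)$ on $K$. We use Taylor's theorem, the bound $4^p$ for the Lebesgue constant, and Markov's inequality $h_K\|\nabla v\|_{L^\infty(K)}\lesssim p^2\|v\|_{L^\infty(K)}$ for polynomials $v$ of degree $p$. With $p!\ge(p/e)^p$, they give
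\[
\|F-IF\|_{L^\infty(K)}+h_K\|\nabla(F-IF)\|_{L^\infty(K)}\le C^p(h_K/p)^{p+1}m_K .
\]
Summation shows that $r:=b_\nu t-I(b_\nu t)\in H^1(\R^2)$ satisfies $\|r\|+h\|\nabla r\|\le C^p(\kappa h/p)^{p+1}$. By \eqref{eq:plus},
\[
\|r\|_+^2\le C^{2p}(\kappa+h^{-1})(\kappa h/p)^{2p+2}\le2\kappa\,C^{2p}(\kappa h/p)^{2p+1}.
\]
We take $C_*:=\max\{2,C\}$.
\end{proof}

With this constant, or any fixed larger one, we define
\begin{equation}\label{eq:rho}
\mu:=\min\{1,C_*\kappa h/p\},\qquad\rho:=(\kappa/\eta)^{1/2}\mu^{2p+1}.
\end{equation}
Since $\|T_\nu c\|_{L^2(Q)}^2\lesssim(\kappa\eta)^{-1/2}|c|_w^2$, Lemma~\ref{lem:interp} yields
\begin{equation}\label{eq:transfer}
\|b_\nu T_\nu c-P_\nu c\|_+^2\lesssim\rho\,|c|_w^2\qquad\text{if }\mu<1 .
\end{equation}

\subsection{Stability and approximation}

The next two lemmas involve neither $\T$ nor $p$.

\begin{lemma}\label{lem:synth}
For all $\nu$ and $c\in\mathbb C^{\Xi_\nu}$, we have $\|b_\nu T_\nu c\|_w\lesssim|c|_w$.
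\end{lemma}

\begin{proof}
Fix a radial Schwartz function $\zeta$ without zeros in $\overline Q$ whose Fourier transform is supported by $\{|\xi|\le\delta\}$. Let $g:=\zeta\,T_\nu c$. Then $\widehat g$ is a sum of translates of $\widehat\zeta$ with bounded overlap, and $\supp\widehat g\subset A_\nu(7)$. By \eqref{eq:moderate}, $\|g\|_w\lesssim|c|_w$. Since $b_\nu T_\nu c=(\chi/\zeta)\,b_\nu g$, it suffices, again by \eqref{eq:moderate}, to show $\|b_\nu g\|_w\lesssim\|g\|_w$. Unless $\nu$ is a boundary edge, this is Lemma~\ref{lem:cut}.

Let $\nu=E$ be a boundary edge. Then $g$ is odd, and $G:=1_{\{x_2>0\}}g$ satisfies $\|G\|_w\lesssim\|g\|_w$ by Lemma~\ref{lem:odd}. We have $b_Eg=bG$, where $b$ is the function \eqref{eq:b} for the two lines of $E$ and the sector between them that contains $\omega_E$. Write $G=G_1+G_2$, where $\widehat G_1$ is the restriction of $\widehat G$ to $\{||\xi|-\kappa|\le\delta\kappa\}$. By \eqref{eq:compare}, \eqref{eq:plus}, and \eqref{eq:off},
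\[
\|bG_2\|_w\lesssim\|G_2\|_+\lesssim\|G\|_w .
\]
The cut in $x_2$ does not change the range of $\xi_1$. On $\supp\widehat G_1$ we therefore have
\[
\frac{|\xi_1|}{|\xi|}\ge\frac{\cos(\theta/3)-7\delta}{1+\delta}\ge\cos(\theta/3)-8\delta\ge\cos(\theta/2).
\]
The last inequality follows from $\cos\frac\theta3-\cos\frac\theta2=2\sin\frac{5\theta}{12}\sin\frac\theta{12}\ge\frac43\sin^2\frac\theta8=16\delta$. Hence $\supp\widehat G_1\subset A(1)$, where $A$ is the set of directions making an angle of at most $\theta/2$ with $E$. This set is transversal to the two lines, and Lemma~\ref{lem:cut} gives $\|bG_1\|_w\lesssim\|G\|_w$.
\end{proof}

Conversely, the plane waves capture the part of a function whose weighted $L^2$-norm is not controlled by the energy.

\begin{lemma}\label{lem:anal}
For every $u\in\Ht$ there are $c_\nu\in\mathbb C^{\Xi_\nu}$ with
\[
\sum_\nu|c_\nu|_w^2+\kappa\,\Bigl\|u-\sum_\nu b_\nu T_\nu c_\nu\Bigr\|^2\lesssim\|u\|_w^2 .
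\]
\end{lemma}

\begin{proof}
Let $\|u\|_w=1$. In this proof, $f\equiv g$ stands for $\kappa\|f-g\|_{L^2(\R^2)}^2\lesssim1$.

\emph{1.~step (splitting by directions).} Fix a smooth function $\sigma$ with $\sigma(s)=1$ for $|s-1|\le\delta/2$ and $\sigma(s)=0$ for $|s-1|\ge\delta$. For each edge $E$, fix a smooth function $\sigma_E$ on the unit circle that is supported by $A_E$ and equals $1$ in the directions making an angle of at most $\theta/4$ with $E$. The sets $A_E$ of the three edges of an element $K$ are disjoint. Hence $\sigma_K:=1-\sum_{E\subset\partial K}\sigma_E$ is supported by $A_K$. Define $u_\circ$ and $u_\nu$ by
\[
\widehat u_\circ(\xi):=\sigma(|\xi|/\kappa)\,\widehat u(\xi),\qquad\widehat u_\nu(\xi):=\sigma_\nu(\xi/|\xi|)\,\widehat u_\circ(\xi).
\]
Then $\supp\widehat u_\nu\subset A_\nu(1)$ and $\|u_\nu\|_w\lesssim1$. For every $K$ we have $u_\circ=u_K+\sum_{E\subset\partial K}u_E$, and \eqref{eq:off} gives $u\equiv u_\circ$. Therefore
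\begin{equation}\label{eq:split}
u=1_\Gamma u\equiv1_\Gamma u_\circ=\sum_\nu1_{\omega_\nu}u_\nu .
\end{equation}

\emph{2.~step (cut-offs).} Lemma~\ref{lem:cut} shows $1_{\omega_\nu}u_\nu\equiv b_\nu u_\nu$ for all $\nu$. (For a boundary edge, apply it to the sector and restrict to $\omega_\nu$.) If $\nu$ is not a boundary edge, we set $v_\nu:=u_\nu$.

For a boundary edge $E$, we apply Lemma~\ref{lem:cut} to $u_E$ and the set $W:=\omega_E\cup K_E'$, whose four sides lie on lines to which $A_E$ is transversal. We obtain $v_E$ with $\supp\widehat v_E\subset A_E(5)$, $\|v_E\|_w\lesssim1$, and $v_E\equiv1_Wu_E$. Lemma~\ref{lem:leak} gives $1_{K_E'}u_E\equiv0$, so that $v_E\equiv1_{\omega_E}u_E$. The latter function vanishes for $x_2<0$. It follows that $b_Ev_E^*\equiv0$ and
\begin{equation}\label{eq:bdry}
b_E(v_E-v_E^*)\equiv b_Eu_E\equiv1_{\omega_E}u_E .
\end{equation}

\emph{3.~step (discrete frequencies).} Fix $\nu$ and expand $\chi v_\nu=\sum_\xi c_\xi e^{i\xi\cdot x}$ on $Q$, with $\xi\in(\pi/R)\mathbb Z^2$. The coefficient $c_\xi$ is a fixed multiple of $(\widehat\chi*\widehat v_\nu)(\xi)$. Thus
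\[
|c_\xi|^2\lesssim\int(1+|\xi-\xi'|)^{-4}|\widehat v_\nu(\xi')|^2\,d\xi' .
\]
By \eqref{eq:moderate}, $\sum_\xi w(\xi)|c_\xi|^2\lesssim\|v_\nu\|_w^2\lesssim1$. For $\xi\notin A_\nu(6)$ and $\xi'\in A_\nu(5)$ we have $|\xi-\xi'|\ge\delta\kappa$. Hence $\kappa\sum_{\xi\notin\Xi_\nu}|c_\xi|^2\lesssim\|v_\nu\|^2\lesssim1$.

Let $c_\nu:=(c_\xi)_{\xi\in\Xi_\nu}$. Since $\chi=1$ on $\omega_\nu$ and its mirror image, we get $b_ET_Ec_E\equiv b_E(v_E-v_E^*)$ for boundary edges and $b_\nu T_\nu c_\nu\equiv b_\nu u_\nu$ otherwise. Together with \eqref{eq:split} and the second step, this gives $u\equiv\sum_\nu b_\nu T_\nu c_\nu$.
\end{proof}

\section{Preconditioning uniformly in $h$, $p$, and $k$}
\label{sec:prec}

\subsection{The abstract framework}

For a Hermitian positive definite matrix $\bB$, we write $\|u\|_\bB^2:=u^H\bB u$ and
\[
\cond(\bB^{-1}\bD):=\|\bB^{-1}\bD\|_\bB\,\|\bD^{-1}\bB\|_\bB .
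\]
This is the ratio of the extreme singular values of $\bB^{-1/2}\bD\bB^{-1/2}$. For $k=0$ it is the spectral condition number considered in \cite{FMPR}. The following facts are standard; see \cite{TW,Xu} for (a) and \cite{EES} for (b).

\begin{proposition}\label{prop:abstract}
\begin{enumerate}[(a)]
\item Let $\bB^{-1}=\sum_iP_i\mathbf A_i^{-1}P_i^H$, where the $\mathbf A_i$ are Hermitian positive definite and the ranges of the $P_i$ span $\V$. Then
\[
\|u\|_\bB^2=\min\Bigl\{\sum_iv_i^H\mathbf A_iv_i:\ u=\sum_iP_iv_i\Bigr\}.
\]
\item Assume $\re(e^{i\tau}a_k(u,u))\ge c_0\|u\|_\bB^2$ and $|a_k(u,v)|\le c_1\|u\|_\bB\|v\|_\bB$ on $\V$, with $c_0>0$. Then $\cond(\bB^{-1}\bD)\le c_1/c_0$. The residuals of GMRES for $\bB^{-1}\bD$ in the $\bB$-inner product satisfy $\|r_n\|_\bB\le(1-c_0^2/c_1^2)^{n/2}\|r_0\|_\bB$.
\end{enumerate}
\end{proposition}

\subsection{Multilevel preconditioning of the weighted Sobolev norm}

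In this subsection, $\Gamma$ and $k$ are arbitrary. For each vertex $z$ of $\T$, including those on $\partial\Gamma$, let $\V_z$ consist of the functions in $\V$ that are supported by the elements containing $z$.

Let $(\varphi_i)_{i\in\mathcal I}$ be the local multilevel family of \cite{FFPS,FMPR}. It consists of the hat functions of $\widetilde S^1(\T_0)$ and, for each $\ell\ge1$, of those hat functions of $\widetilde S^1(\T_\ell)$ whose vertex is new or has a smaller patch than in $\T_{\ell-1}$. For a hat function $\varphi_i$, we write $h_i:=\diam\supp\varphi_i$. Then $\|\varphi_i\|^2\sim h_i^2$. Furthermore, $\|\varphi_i\|_{1/2}^2\sim h_i$, by interpolation and the embedding $H^{1/2}(\partial\Omega)\subset L^4(\partial\Omega)$. We use two known results.

\begin{proposition}\label{prop:known}
\begin{enumerate}[(i)]
\item {\rm(\cite[Theorem~2.5]{KMR})} Every $u\in\V$ can be written as $u=u_1+\sum_zu_z$ with $u_1\in\widetilde S^1(\T)$ and $u_z\in\V_z$ such that, simultaneously,
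\[
\|u_1\|^2+\sum_z\|u_z\|^2\lesssim\|u\|^2,\qquad\|u_1\|_{1/2}^2+\sum_z\|u_z\|_{1/2}^2\lesssim\|u\|_{1/2}^2 .
\]
\item {\rm(\cite{FFPS}, \cite[Proposition~5.4]{FMPR})} For $u_1\in\widetilde S^1(\T)$,
\[
\|u_1\|_{1/2}^2\sim\min\Bigl\{\sum_{i\in\mathcal I}h_i|c_i|^2:\ u_1=\sum_{i\in\mathcal I}c_i\varphi_i\Bigr\}.
\]
\end{enumerate}
\end{proposition}

In (i), we have assigned each edge and element contribution of \cite{KMR} to one of its vertices.

As is customary for norms with a large $L^2$-term (compare \cite{BPV}), the coarse levels need a separate treatment. We keep the indices
\[
\mathcal I_\kappa:=\{i\in\mathcal I:\kappa h_i\le\diam\Gamma\}
\]
and replace the other hat functions by those of a single mesh $\T_\kappa$, constructed as follows. Consider the uniform NVB refinements of $\T_0$, in which each step bisects all edges. Let $\T'$ be the first of these meshes whose elements have smaller diameter than every element in the patch of a discarded hat function. If nothing is discarded, $\T':=\T_0$. The elements of $\T'$ have diameter $\gtrsim1/\kappa$.

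Two overlapping elements of $\T$ and $\T'$ are nested. Let $\T_\kappa$ consist of the larger element of each such pair. This mesh is regular, because a hanging node of $\T_\kappa$ would be a hanging node of $\T$ or $\T'$. Its elements have diameter $\gtrsim1/\kappa$. Both $\T$ and $\T'$, and hence $\T_\kappa$, refine the patch of each discarded hat function. These functions therefore belong to $\widetilde S^1(\T_\kappa)$. Let $(\varphi_i)_{i\in\mathcal J}$ be the nodal basis of $\widetilde S^1(\T_\kappa)$, where $\mathcal J\cap\mathcal I=\emptyset$.

\begin{theorem}\label{thm:plus}
Let $P_z:\V_z\to\V$ be the embedding, and let $\mathbf A_z$ be the Galerkin matrix of $a_0(u,v)+\kappa(u,v)_{L^2(\Gamma)}$ on $\V_z$. Then the preconditioner
\[
\bB_+^{-1}:=\sum_{i\in\mathcal I_\kappa\cup\mathcal J}\frac{\varphi_i\varphi_i^H}{h_i+\kappa h_i^2}+\sum_zP_z\mathbf A_z^{-1}P_z^H
\]
satisfies $\|u\|_{\bB_+}\sim\|u\|_+$ for all $u\in\V$.
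\end{theorem}

\begin{proof}
\emph{1.~step.} We claim that
\begin{equation}\label{eq:fine}
\Bigl\|\sum_{i\in\mathcal I_\kappa}c_i\varphi_i\Bigr\|_+^2\lesssim\sum_{i\in\mathcal I_\kappa}h_i|c_i|^2 .
\end{equation}
By Proposition~\ref{prop:known}(ii), only the $L^2$-term needs attention. Let $\mathcal I^m$ be the set of $i\in\mathcal I_\kappa$ with $2^{-m-1}<h_i\le2^{-m}$. Suppose that a point lies in $n$ of the corresponding supports, and let $v$ be the sum of these $n$ hat functions. The support of $v$ has area $\lesssim4^{-m}$. H\"older's inequality, the embedding into $L^4$, and Proposition~\ref{prop:known}(ii) give
\[
n\,4^{-m}\lesssim\|v\|_{L^1}\lesssim2^{-3m/2}\|v\|_{1/2}\lesssim n^{1/2}4^{-m}.
\]
Hence $n\lesssim1$, and $v_m:=\sum_{i\in\mathcal I^m}c_i\varphi_i$ satisfies $2^m\|v_m\|^2\lesssim\sum_{i\in\mathcal I^m}h_i|c_i|^2$. Only indices with $2^{-m}\lesssim1/\kappa$ occur. The Cauchy--Schwarz inequality thus gives $\kappa\|\sum_mv_m\|^2\lesssim\sum_m2^m\|v_m\|^2$, and \eqref{eq:fine} follows.

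\emph{2.~step.} If the supports of functions $v_j$ have bounded overlap, then $\|\sum_jv_j\|_+^2\lesssim\sum_j\|v_j\|_+^2$. Indeed, only boundedly many terms contribute to the integrands of the $L^2$- and Slobodeckij norms at any point. This applies to functions from the spaces $\V_z$ and to the family indexed by $\mathcal J$. Together with \eqref{eq:fine} and Proposition~\ref{prop:abstract}(a), it shows $\|u\|_+\lesssim\|u\|_{\bB_+}$.

\emph{3.~step.} Decompose $u$ by Proposition~\ref{prop:known}(i), so that $\|u_1\|_+^2+\sum_z\|u_z\|_+^2\lesssim\|u\|_+^2$. Take the minimizing coefficients $c_i$ in (ii) and put $u_f:=\sum_{i\in\mathcal I_\kappa}c_i\varphi_i$. Since $\kappa h_i\lesssim1$ on $\mathcal I_\kappa$,
\[
\sum_{i\in\mathcal I_\kappa}(h_i+\kappa h_i^2)|c_i|^2\lesssim\|u_1\|_{1/2}^2 .
\]
The function $u_1-u_f$ lies in $\widetilde S^1(\T_\kappa)$ and can be written as $\sum_{i\in\mathcal J}c_i\varphi_i$. We use $\kappa h_i\gtrsim1$ on $\mathcal J$, the $L^2$-stability of the nodal basis, and \eqref{eq:fine} to obtain
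\[
\sum_{i\in\mathcal J}(h_i+\kappa h_i^2)|c_i|^2\lesssim\kappa\|u_1-u_f\|^2\lesssim\|u_1\|_+^2 .
\]
Proposition~\ref{prop:abstract}(a) now gives $\|u\|_{\bB_+}\lesssim\|u\|_+$.
\end{proof}

For $k=0$, no hat function is discarded. Then $\bB_+$ is the preconditioner of \cite[Theorem~5.6]{FMPR}, up to equivalent local solvers and the patches of boundary vertices.

\subsection{A wavenumber-robust preconditioner}

In case (B), let $\mu$ and $\rho$ be given by \eqref{eq:rho}. If $\mu<1$, we define
\begin{equation}\label{eq:B}
\bB^{-1}:=\bB_+^{-1}+\frac1{1+\rho}\sum_\nu P_\nu\,\operatorname{diag}\bigl(w(\xi)^{-1}\bigr)_{\xi\in\Xi_\nu}P_\nu^H .
\end{equation}
If $\mu=1$, we set $\bB:=\bB_+$. In case (A), we set $\bB:=\bB_+$ and $\rho:=0$.

\begin{theorem}\label{thm:main}
Let $\T$ be generated from $\T_0$ by NVB, let $p\ge1$, and assume (A) or (B). Then
\begin{equation}\label{eq:main}
\en{u}^2\lesssim\|u\|_\bB^2\lesssim(1+\rho)\,\en{u}^2\qquad\forall u\in\V .
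\end{equation}
The condition number and the residuals of GMRES in the $\bB$-inner product satisfy
\[
\cond(\bB^{-1}\bD)\le C(1+\rho),\qquad
\|r_n\|_\bB\le\Bigl(1-\frac1{C^2(1+\rho)^2}\Bigr)^{n/2}\|r_0\|_\bB .
\]
The constant $C\ge1$ depends only on the geometry, on $\T_0$ and, in case (A), on $M$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sector} and Proposition~\ref{prop:abstract}(b), it suffices to prove \eqref{eq:main}. In case (A), this is Theorem~\ref{thm:plus}. In case (B) with $\mu=1$ we have $\rho=(\kappa/\eta)^{1/2}$, and \eqref{eq:main} follows from Theorem~\ref{thm:plus} and \eqref{eq:compare}.

Assume (B) and $\mu<1$. Proposition~\ref{prop:abstract}(a) and Theorem~\ref{thm:plus} give
\begin{equation}\label{eq:min}
\|u\|_\bB^2\sim\min\Bigl\{\|u_+\|_+^2+(1+\rho)\sum_\nu|c_\nu|_w^2:\ u=u_++\sum_\nu P_\nu c_\nu,\ u_+\in\V\Bigr\}.
\end{equation}
By Lemma~\ref{lem:synth}, \eqref{eq:transfer}, and \eqref{eq:compare},
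\begin{equation}\label{eq:P}
\|P_\nu c\|_w^2\lesssim(1+\rho)|c|_w^2 .
\end{equation}
Since $\|u_+\|_w\lesssim\|u_+\|_+$ and the number of indices $\nu$ is fixed, the triangle inequality yields the first estimate in \eqref{eq:main}.

For the second, take the coefficients $c_\nu$ of Lemma~\ref{lem:anal} and let $u_+:=u-\sum_\nu P_\nu c_\nu\in\V$. By \eqref{eq:P}, $\|u_+\|_w^2\lesssim(1+\rho)\|u\|_w^2$. By Lemma~\ref{lem:anal} and \eqref{eq:transfer},
\[
\kappa\|u_+\|^2\lesssim\kappa\,\Bigl\|u-\sum_\nu b_\nu T_\nu c_\nu\Bigr\|^2+\sum_\nu\|b_\nu T_\nu c_\nu-P_\nu c_\nu\|_+^2\lesssim(1+\rho)\|u\|_w^2 .
\]
The last inequality in \eqref{eq:compare} combines these two bounds to $\|u_+\|_+^2\lesssim(1+\rho)\|u\|_w^2$. We insert this decomposition into \eqref{eq:min} and obtain the assertion.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $\Gamma$ be a plane screen, and assume
\begin{equation}\label{eq:res}
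C_*\kappa h/p\le\kappa^{-1/(4p+2)} .
\end{equation}
This holds in particular if $C_*\kappa h/p\le\frac12$ and $p\ge\frac14\log_2\kappa$. Then $\cond(\bB^{-1}\bD)\lesssim1$, and GMRES reduces the residual by a factor $\varepsilon\in(0,\frac12)$ in $\mathcal O(\log(1/\varepsilon))$ steps, uniformly in $k$, $h$, and $p$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:res} implies $\rho\le1$.
\end{proof}

Under \eqref{eq:res}, the factor $(1+\rho)^{-1}$ in \eqref{eq:B} may be dropped, so that the value of $C_*$ does not enter the algorithm. The next result shows that Corollary~\ref{cor:uniform} fails without the plane waves. It applies to $\bB_+$ and to the preconditioners of \cite{FMPR,KMR}.

\begin{proposition}\label{prop:lower}
Let $\Gamma$ be a plane screen, let $k\ge0$ be real, and assume \eqref{eq:res}. If a Hermitian positive definite matrix $\widetilde\bB$ satisfies $\|u\|_{1/2}\lesssim\|u\|_{\widetilde\bB}\lesssim\|u\|_+$ on $\V$, then $\cond(\widetilde\bB^{-1}\bD)\gtrsim\kappa^{1/4}$.
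\end{proposition}

\begin{proof}
We may assume that $\kappa$ is large. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $\|u\|_w^2/\|u\|_{\widetilde\bB}^2$ on $\V\setminus\{0\}$. By Lemma~\ref{lem:sector}, the largest singular value of $\widetilde\bB^{-1/2}\bD\widetilde\bB^{-1/2}$ is $\gtrsim\lambda_{\max}$, and the smallest is $\lesssim(\lambda_{\min}\lambda_{\max})^{1/2}$. It thus suffices to show $\lambda_{\max}\gtrsim1$ and $\lambda_{\min}\lesssim\kappa^{-1/2}$.

Fix $K\in\T_0$ and let $v_\xi:=I(b_Ke^{i\xi\cdot x})$ for lattice points $|\xi|\le2\kappa$. We have $\mu^{2p+1}\le\kappa^{-1/2}$ and $\|b_K-1_K\|\to0$ as $\kappa\to\infty$. By Lemma~\ref{lem:interp}, $\|v_\xi-1_Ke^{i\xi\cdot x}\|\to0$, uniformly in $\xi$, $\T$, and $p$. Hence $\|v_\xi\|\sim1$, and at least half of $\int|\widehat v_\xi|^2$ comes from the disk of radius $\kappa/4$ about $\xi$.

For $\xi=0$ this gives $\|v_0\|_w^2\gtrsim\kappa\|v_0\|^2$. By \eqref{eq:compare}, $\|v_0\|_w\gtrsim\|v_0\|_+$, so that $\lambda_{\max}\gtrsim1$. Since $A_K$ is not empty, there is $\xi\in\Xi_K$ with $||\xi|-\kappa|\lesssim1$. Then $\|v_\xi\|_{1/2}^2\gtrsim\kappa$, whereas \eqref{eq:P} gives $\|v_\xi\|_w^2\lesssim w(\xi)\lesssim\kappa^{1/2}$. Hence $\lambda_{\min}\lesssim\kappa^{-1/2}$.
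\end{proof}

\subsection{Numerical realization}

Applying $P_\nu$ amounts to evaluating a trigonometric polynomial in the nodes and multiplying by the nodal values of $b_\nu$. For this we use the nonequispaced FFT \cite{DR,KKP}. For a square block of $\mathcal O(N)$ lattice frequencies and $\mathcal O(N)$ points in the plane, it is a linear map that returns the point values with error at most $\varepsilon\sum_\xi|c_\xi|$. This map and its adjoint can be applied in $\mathcal O(N\log N+N\log^2(1/\varepsilon))$ operations.

\begin{theorem}\label{thm:cost}
Assume (A) or (B). In \eqref{eq:B}, replace each $P_\nu$ by its approximation $\widetilde P_\nu$ based on the nonequispaced FFT with $\varepsilon=4^{-p}N^{-1}$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} remain valid. Once the matrices $\mathbf A_z$ have been factorized, one application of $\bB^{-1}$ takes $\mathcal O(N(p^2+\log^2N))$ operations.
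\end{theorem}

\begin{proof}
There are $\mathcal O(\#\T)$ patch problems of size $\mathcal O(p^2)$, which cost $\mathcal O(Np^2)$ operations. Each bisection adds boundedly many indices to $\mathcal I$, so that $\#\mathcal I+\#\mathcal J\lesssim\#\T$. A linear combination of the hat functions is evaluated from coarse to fine: one averages along the bisected edges and adds the coefficients of the current level. This procedure and its transpose take $\mathcal O(\#\T)$ operations, and the embedding of $\widetilde S^1(\T)$ into $\V$ takes $\mathcal O(N)$.

The waves occur only if $\mu<1$. Then $\kappa^2\le p^2/h^2\lesssim N$, so that $\Xi_\nu$ lies in a block of $\mathcal O(N)$ frequencies. Since $\log^2(1/\varepsilon)\lesssim p^2+\log^2N$, the operation count follows.

It remains to estimate $r:=(P_\nu-\widetilde P_\nu)c\in\V$. Since $w\ge1$, its nodal values are $\lesssim\varepsilon N^{1/2}|c|_w$. Hence $\|r\|_{L^\infty}\lesssim4^p\varepsilon N^{1/2}|c|_w=N^{-1/2}|c|_w$. By \eqref{eq:plus} and Markov's inequality,
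\[
\|r\|_+^2\lesssim\bigl(\kappa+p^2(\#\T)^{1/2}\bigr)\|r\|_{L^\infty}^2\lesssim N\|r\|_{L^\infty}^2\lesssim|c|_w^2 .
\]
Thus \eqref{eq:transfer} holds for $\widetilde P_\nu$ with $1+\rho$ in place of $\rho$. The proof of Theorem~\ref{thm:main} uses no other property of $P_\nu$.
\end{proof}

The term $Np^2$ is the cost of the patch problems and is already present in \cite{FMPR}. The multiplication by $\bD$ is not included in the count. For large real $k$ and a plane screen, one may choose $p=\lceil\frac14\log_2\kappa\rceil$ and a quasi-uniform mesh with $1\lesssim C_*\kappa h/p\le\frac12$. Then $N\sim k^2$, the number of GMRES steps for a fixed residual reduction is bounded, and the preconditioner costs $\mathcal O(k^2\log^2k)$ operations per step.

\end{document}
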